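# The Backhaul Profit Maximization Problem: Tight Bounds on the Number of Binary Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the number of binary variables can be reduced in a compact mixed integer program (MIP) for the backhaul profit maximization problem. The triples formulation of Dong, Bai, Olinick, and Yu uses about $2n^2$ binary variables for $n$ locations. We consider all MIPs that are correct for every metric and in which, as in theirs, distances appear only in the objective and the route-length constraint. At polynomial size, $(1/2+o(1))n^2$ binary variables are sufficient and, in the worst case, necessary. Their count can therefore be improved by an asymptotic factor of four and no more. If the loads have $W$ distinct weights, then $O(nW\log n)$ binary variables suffice. For every $\varepsilon>0$, and for $W$ between a suitable power of $\log n$ and $n$, some instances of capacity $W^{O(1)}$ require $nW^{1-\varepsilon}$ integer variables, even if general integers are allowed. The lower bounds use no complexity assumption.

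## 1. Introduction

A truck that has finished its deliveries can earn money on the way home by carrying loads between other locations. In the *backhaul profit maximization problem* (BPMP), the carrier chooses the route and the loads together, subject to the truck's capacity and a limit on the distance driven. Yu and Dong (2013) modeled the problem as a node-arc MIP with about $n^4$ binary variables. Dong et al. (2020) replaced its flow variables with continuous *triples* variables, which leaves $2n^2-6n+6$ binary variables. They report much shorter solution times and attribute them in part to this reduction. We ask how much further such a reduction can go.

There is a growing literature on the number of integer variables that compact models need. Hildebrand et al. (2017) gave a lower bound for matching. Cevallos et al. (2018) gave a general method that is tight up to logarithmic factors for matching, cuts, and the traveling salesman problem. Schade et al. (2023) showed that $N$-item knapsack problems need $\Omega(N/\log^2N)$ integer variables. More recently, Pelleriti and Pokutta (2026) constructed knapsack polytopes whose *extension complexity*, the least size of a purely linear model, is $2^{\Omega(N)}$. By disjunctive programming, these polytopes need $\Omega(N)$ binary variables, for some constant factor and with exponentially large weights.

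All of these bounds are derived from extension complexity and do not exceed its logarithm. For a BPMP with integer weights and capacity $Q$, that logarithm is $O(n\log(nQ))$. The cited results thus leave open whether nearly linearly many binary variables suffice when the weights have few digits.

To the best of our knowledge, no lower bound on the number of integer variables has been published for the BPMP. We study MIPs that are correct for every metric and that use the distances only in the objective and the route-length constraint. We show that the worst-case number of binary variables at polynomial size is $(1/2+o(1))n^2$. For fixed $\varepsilon>0$, weights with polylogarithmically many digits already force $(1/2-\varepsilon)n^2$ of them.

We also show that $W$ distinct weights call for between $nW^{1-\varepsilon}$ and $O(nW\log n)$ integer variables in the worst case, when $W$ lies between a suitable power of $\log n$ and $n$. In particular, polynomial capacity can force $n^{2-\varepsilon}$ integer variables, even if $2^{n^\delta}$ constraints are allowed for a small $\delta>0$. This has no counterpart for a single knapsack, which at polynomial capacity has a compact model with no integer variables.

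Section 2 defines the problem and the class of models, and Section 3 gives the upper bounds. Section 4 develops the lower-bound method. It shows that the solutions sharing one setting of the binary variables must form a good erasure-correcting code, so there cannot be many of them. Section 5 constructs the hard instances, and Section 6 concludes. An analytic lemma is proved in the appendix. Logarithms are to base two.

## 2. The BPMP

### 2.1. Formal Problem Definition

The locations are $1,\dots,n$, and the arcs are $\mathcal A=\{(i,j):i<n,\ j>1,\ i\ne j\}$. We fix a price $p$, a travel cost $c$, and a vehicle weight $v$, with $p>c\ge0$ and $v\ge0$. A *request list* consists of $n$, an integer capacity $Q$, and a set $\mathcal R\subseteq\mathcal A$ of requests with integer weights $1\le w_{ij}\le Q$.

A *solution* is a vector $(x,y,\theta)$ of the following form. The vector $x$ is the incidence vector of a simple path from $1$ to $n$, called the route. The vector $y\in\{0,1\}^{\mathcal R}$ marks the accepted requests, and $(i,j)$ may be accepted only if the route visits $i$ and later $j$. The load $\theta_{ij}$ is the total weight aboard on arc $(i,j)$, and it satisfies $\theta_{ij}\le Qx_{ij}$.

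An *instance* adds a metric $d$ and a limit $D\ge d_{1n}$ to the list. It asks for a solution that maximizes

$$p\sum_{(i,j)\in\mathcal R}d_{ij}w_{ij}y_{ij}-c\sum_{(i,j)\in\mathcal A}d_{ij}\theta_{ij}-cv\sum_{(i,j)\in\mathcal A}d_{ij}x_{ij}\tag{1}$$

subject to

$$\sum_{(i,j)\in\mathcal A}d_{ij}x_{ij}\le D.\tag{2}$$

### 2.2. Formulations of the BPMP

**Definition 1.** A *formulation* of a request list is a finite linear system in $(x,y,\theta)$ and any additional variables, with some variables declared integer, that has the following property. For every metric $d$ and every $D\ge d_{1n}$, the MIP obtained by adding (2) and maximizing (1) has an optimal point whose $(x,y,\theta)$-part is an optimal solution of the instance. The *size* of the formulation is its number of inequalities. The formulation is *binary* if its integer variables are restricted to $\{0,1\}$.

The node-arc and triples models have this form. The definition permits arbitrary real coefficients and arbitrary dependence on the request list. It does not require $x$ or $y$ to be among the integer variables.

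**Observation 1.** *The convex hull of the solutions of a request list has extension complexity $2^{O(n\log(nQ))}$.*

To see this, choose one of at most $n!$ routes, and then decide the requests one at a time while recording the vector of loads. Solutions correspond to paths in an acyclic network with $O(n!\,n^2(Q+1)^n)$ arcs, and their convex hull is a linear image of its unit-flow polytope.

## 3. Formulations with Fewer Binary Variables

The upper bounds use two familiar devices. One is the logarithmic encoding of a choice (e.g., Vielma and Nemhauser 2011). The other is to fix enough sums that a totally unimodular system remains (Bader et al. 2018).

**Theorem 1.** *Every request list has a binary formulation of size $O(n^4)$ with at most $\binom n2+n\lceil\log n\rceil$ binary variables. A list with at most $W\ge1$ distinct weights also has one of size $O(n^4)$ with $O(nW\log n)$ binary variables.*

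*Proof.* Require $x\ge0$ to be a unit flow from $1$ to $n$ that satisfies $\sum_jx_{ij}\le1$ and the subtour constraints of Miller et al. (1960). Let $\operatorname{bin}(j)$ be the vector of the $\lceil\log n\rceil$ binary digits of $j-1$. For each $i<n$, equate $\sum_j\operatorname{bin}(j)x_{ij}$ to a vector of binary variables. This sum is a convex combination of distinct vertices of a cube, including the origin. It is itself a vertex only if all the $x_{ij}$ are integers. Hence $x$ is a route.

For each request $e$, add a continuous variable $0\le y_e\le1$ and a nonnegative flow $z_e$ of value $y_e$ from its origin to its destination. Impose $\theta_{ij}=\sum_ew_ez_{e,ij}\le Qx_{ij}$. Every flow is then confined to the route, so $y_{ij}=0$ unless $i$ precedes $j$. The feasible points with integral $y$ represent exactly the solutions.

For the first statement, equate $y_{ij}+y_{ji}$ to a binary variable for each unordered pair, treating absent requests as zero. At most one of the two terms is positive, so $y$ is integral.

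For the second statement, consider instead, for each location $i$ and each weight value $\omega$, the quantity

$$n+\sum_{j:\,w_{ij}=\omega}y_{ij}-\sum_{j:\,w_{ji}=\omega}y_{ji}.$$

Equate it to a number written with $\lceil\log 2n\rceil$ binary variables. Fixing all binary variables fixes the route and the change in load at every location, and hence fixes $\theta$. If any $y$ remains feasible, then $y$ ranges over a product of network-flow polytopes, one per weight, with unit capacities and integer supplies. This product is integral, so some optimal point has integral $y$. ∎

The test instances of Dong et al. have at most 500 distinct positive weights. Their generator therefore produces lists that need only $O(n\log n)$ binary variables, although this is no saving at the sizes they tested.

## 4. Bounding the Number of Integer Variables

In Subsection 4.1 we build lists that can keep the vehicle full in many ways. In Subsection 4.2 we show that a formulation with few integer variables covers these solutions by few small polyhedra. In Subsection 4.3 we bound the number of solutions in each polyhedron.

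### 4.1. Request Lists That Fill the Vehicle

Give each location $i$ a positive integer *level* $\operatorname{lev}(i)$. Let $E$ be a set of $N\ge2$ *long requests* $(i,j)$, each with $j\ge i+2$ and $\operatorname{lev}(i)<\operatorname{lev}(j)$. Suppose that at most $\Delta$ of them start or end at any one location. Let $q$ be a prime, and give each $e\in E$ a *label* $\lambda_e\in\mathbb F_q^t$, whose entries we also read as integers in $\{0,\dots,q-1\}$. With $B=q\Delta$, the weight of $e=(i,j)$ is

$$w_e=B^{(t+1)(\operatorname{lev}(i)-1)}\Big(1+\sum_{h=1}^t\lambda_{e,h}B^h\Big).\tag{3}$$

For $y\in\{0,1\}^E$ and $1\le h<n$, let

$$L_h(y)=\sum_{(i,j)\in E:\ i\le h<j}w_{ij}y_{ij}.$$

Set $Q=1+\max_hL_h(\mathbf 1)$. Choose a load vector $L^*$ with the most preimages under $L$, and let $Y$ be its set of preimages. Then

$$|Y|\ge2^N/Q^n.\tag{4}$$

Finally, add a *filler* request $(h,h+1)$ of weight $Q-L_h^*$ for each $h<n$. We call the result a *labeled list*. A solution is *full* if it follows the route $1\to2\to\dots\to n$, accepts every filler, and has its vector $y_E$ of long requests in $Y$.

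**Lemma 1.** *The sum $\sum_{e\in E}w_ey_e$ is constant on $Y$. Moreover, choose any vectors $a_i,a'_i\in\mathbb F_q^t$ for $1\le i\le n$, and let*

$$H=\{e=(i,j)\in E:\langle a_i+a'_j,\lambda_e\rangle=0\}.\tag{5}$$

*Then no two points of $Y$ differ in exactly one coordinate outside $H$.*

*Proof.* Let $y,y'\in Y$. They give the same loads, so at each location $i$,

$$\sum_{e\text{ leaves }i}w_e(y_e-y'_e)-\sum_{e\text{ enters }i}w_e(y_e-y'_e)=0.$$

Expand this equation in powers of $B$ using (3). Every coefficient is an integer of absolute value less than $B$. Repeated reduction modulo $B$ shows that every coefficient is zero.

Requests entering $i$ start at lower levels, so they use different powers from requests leaving $i$. Thus the first sum vanishes by itself, and summing over $i$ proves the first statement. Likewise, $\sum\lambda_e(y_e-y'_e)$ vanishes over the requests leaving $i$ and, separately, over those entering $i$. It follows that

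$$\sum_{e=(i,j)\in E}\langle a_i+a'_j,\lambda_e\rangle(y_e-y'_e)=0\quad\text{in }\mathbb F_q.$$

This sum cannot have exactly one nonzero term. ∎

We will choose the vectors in (5) at random, so as to obtain the following property.

**Definition 2.** A set $Y\subseteq\{0,1\}^E$ is *$(r,\alpha)$-checked* if there is a random set $H\subseteq E$ such that

1. the events $\{e\in H\}$ have probability $\alpha$ and are $r$-wise independent, and
2. for every outcome, no two points of $Y$ differ in exactly one coordinate outside $H$.

### 4.2. From Formulations to Small Polyhedra

Definition 1 only requires correctness for objectives of the form (1). The next lemma shows that these objectives are rich enough.

**Lemma 2.** *Take a formulation of a labeled list, and add equations that restrict $(x,y,\theta)$ to the affine hull of the full solutions. Then every feasible mixed integer point has $y_E\in\operatorname{conv}Y$, and every point of $Y$ occurs as such a $y_E$.*

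*Proof.* Let $\gamma\in\mathbb R^E$. Put $\pi_{ij}=\pi_{ji}=\gamma_{ij}/w_{ij}$ for $(i,j)\in E$, and put $\pi=0$ on the other pairs. Take $M>3\max|\pi_{ij}|$ and a small $\eta>0$, and define

$$d_{ij}=|i-j|+\eta(M+\pi_{ij})\quad(i\ne j),\qquad D=n-\tfrac12.$$

This is a sum of two metrics. For small $\eta$, the routes satisfying (2) are exactly those that visit locations in increasing order, since any other route has length at least $n+1$.

At $\eta=0$, a solution with an increasing route has profit

$$(p-c)\sum d_{ij}\theta_{ij}-cv(n-1).$$

This is largest exactly when every arc of the route carries $Q$. The long requests aboard an arc weigh at most $Q-1$, so each such arc must carry a filler. Hence the optimal solutions at $\eta=0$ are the full ones. There are finitely many solutions, so every optimal solution is still full when $\eta$ is small.

On the affine hull of the full solutions, $x$, $\theta$, and the filler variables are constant. So are $\sum_E(j-i)w_{ij}y_{ij}=\sum_hL_h^*$ and, by Lemma 1, $\sum_Ew_ey_e$. Thus (2) holds on this affine hull, and (1) equals a constant plus $p\eta\langle\gamma,y_E\rangle$.

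If a feasible point had $y_E\notin\operatorname{conv}Y$, a separating $\gamma$ would give it more than the optimal profit, contrary to Definition 1. For $y\in Y$, the choice $\gamma=2y-\mathbf 1$ makes the corresponding full solution the unique optimum, so that solution must occur. ∎

Call $K\subseteq[0,1]^E$ an *$m$-piece* if it is an affine image of a polyhedron with at most $m$ inequalities and each of its points is within $\ell_1$-distance $1/2$ of $\operatorname{conv}Y$.

For general integer variables we use the slicing argument of Cevallos et al. (2018). It rests on the flatness theorem (see Barvinok 2002): there is a nondecreasing polynomial $F$ such that every nonempty compact convex subset of $\mathbb R^k$ without integer points has width at most $F(k)$ along some primitive integer vector.

**Lemma 3.** *Suppose that a labeled list has a formulation of size $m$ with $k$ integer variables. Then $Y$ is covered by at most $(1+2NF(k))^k$ sets that are $(m+2N+2k)$-pieces. If the formulation is binary, $2^k$ such pieces suffice.*

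*Proof.* Start with the system of Lemma 2. In the binary case, fix the binary variables in every possible way and project onto $y_E$.

In general, add $0\le y_E\le1$, and add bounds on the integer variables that retain a representative of every point of $Y$. Let $\mathcal P$ be the resulting polyhedron, and put $\delta=1/(2N)$. Suppose first that $(1-\delta)\xi+\delta\mathcal P$ contains a mixed integer point for every $\xi\in\mathcal P$. Then the projection of $\mathcal P$ is a piece, by Lemma 2. This always happens when $k=0$.

Otherwise, one of these sets projects onto the $k$ integer coordinates as a polytope without integer points. The projection of $\mathcal P$ therefore has width at most $F(k)/\delta$ along a primitive integer vector. So at most $1+F(k)/\delta$ parallel sections of $\mathcal P$ contain all its mixed integer points. After a unimodular change of variables, each section has $k-1$ integer variables and no additional inequalities. Apply the same argument to each section. ∎

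### 4.3. Upper Bound on the Solutions in One Piece

Let $\Psi(b)$ be the probability that a standard normal variable exceeds $b$. Norms of functions are taken under the standard Gaussian measure. The *noise operator* is

$$U_\rho g(z)=\mathbb E\,g\big(\rho z+\sqrt{1-\rho^2}\,G'\big),$$

where $G'$ is a standard Gaussian vector.

**Lemma 4.** *Let $\ell\ge2$ be an integer, let $0<\tau<1$, and put $\rho=\sqrt{1-\tau^2}$. There is a positive integer $R=O(\ell^9/\tau^4)$ with the following property. In every dimension, each measurable function $g$ with values in $[0,1]$ has a real polynomial $P$ of degree at most $R$ such that*

$$\|U_\rho g-P^2\|_2\le10\cdot2^{-\ell}.$$

The proof is given in Appendix A. Low-degree squares were used to bound formulation size by Lee et al. (2015), and Kothari and Lin (2026) combined them with noise on the Boolean cube. Lemma 4 is a scalar Gaussian statement in that line.

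The closest argument to the one below is that of Pelleriti and Pokutta (2026), who evaluate a truncated noise kernel on strings with bounded independence. Their rank theorem assumes such independence for both the instances and the solutions. Here the formulation chooses which solutions lie in a piece, so we can assume nothing about them.

**Theorem 2.** *There is an absolute constant $C_0$ for which the following holds. Let $0<\alpha<1$, $0<\kappa\le1$, and $\alpha'=\Psi(\Psi^{-1}(\alpha)+\kappa)$. Let $m\ge N=|E|\ge2$ and $r\ge C_0\kappa^{-4}(\log m)^{11}$. If $Y\subseteq\{0,1\}^E$ is $(r,\alpha)$-checked, then every $m$-piece $K$ satisfies*

$$|K\cap Y|\le2^{(1-\alpha')N+2}.$$

*Proof.* Write $Y_K=K\cap Y$, and let $E'$ contain each element of $E$ independently with probability $\alpha'$. We claim that for all $y\in Y_K$ and $e\in E$,

$$\Pr\big[\text{some }y'\in Y_K\text{ has }y'_e\ne y_e\text{ and agrees with }y\text{ outside }E'\cup\{e\}\big]\le\frac1{4N}.\tag{6}$$

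The theorem follows from this claim. By a union bound, each $y\in Y_K$ is determined within $Y_K$ by its coordinates outside $E'$, except with probability at most $1/4$. Also, $|E'|\ge\lfloor\alpha'N\rfloor$ with probability at least $1/2$. For some $E'$ of at least this size, at least half of the points of $Y_K$ are therefore determined. This gives $|Y_K|/2\le2^{N-\lfloor\alpha'N\rfloor}$. It remains to prove (6).

*Step 1: valid inequalities.* Complement coordinates so that $y$ is the unit vector at $e$. This preserves the hypotheses. Condition the set $H$ of Definition 2 on $e\notin H$. The other membership events still have probability $\alpha$ and are $(r-1)$-wise independent.

A point of $Y$ that vanished outside $H$ would differ from $y$ in exactly one coordinate outside $H$. Thus $\sum_{f\notin H}y'_f$ is at least $1$ on $Y$, and hence at least $1/2$ on $K$.

Fix a preimage of each $y'\in Y_K$ in the polyhedron that defines $K$. Let $\sigma_i(y')$ be the slack of the $i$th inequality there, and put $\sigma_0=1$. Farkas' lemma gives numbers $\beta_i(H)\ge0$ with

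$$\sum_{f\notin H}y'_f-\frac12=\sum_i\beta_i(H)\,\sigma_i(y')\qquad(y'\in Y_K).\tag{7}$$

Discard the slacks that vanish on $Y_K$, and scale the others to have maximum $1$ on $Y_K$. There are at most $m+1$ terms. Evaluating (7) at a maximizer of $\sigma_i$ shows that $\beta_i(H)\le N$.

*Step 2: Gaussian variables.* Let $b=\Psi^{-1}(\alpha)$. For $z\in\mathbb R^{E\setminus\{e\}}$, put $\chi(z)=1$ if some $y'\in Y_K$ is supported on $\{f\ne e:z_f>b+\kappa\}$. In that case take the lexicographically first such $y'$, and put $u_f(z)=y'_f$ and $g_i(z)=\sigma_i(y')$. Otherwise set $\chi(z)$, $u_f(z)$, and $g_i(z)$ to zero. The probability in (6) is the Gaussian mean $\mathbb E\chi$. For every outcome of $H$, equation (7) gives the identity of functions

$$\sum_{f\notin H,\ f\ne e}u_f-\frac\chi2=\sum_i\beta_i(H)\,g_i.\tag{8}$$

Take $\ell=\lceil3\log m\rceil+8$ and $\tau^2=\kappa^2/(4\ell)$, with $\rho$ and $R$ as in Lemma 4. For large $C_0$ we have $r-1\ge4R$. Given $H$, draw the coordinates of a vector $\widetilde G$ independently, with $\widetilde G_f$ standard normal conditioned on exceeding $b$ if $f\in H$, and on not exceeding $b$ otherwise. Averaged over $H$, any $4R$ coordinates of $\widetilde G$ are distributed like those of a standard Gaussian vector $G$.

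*Step 3: truncation.* Let $Tg$ be the orthogonal projection of $U_\rho g$ onto the polynomials of degree at most $2R$. The map $T$ is linear. If $g$ has values in $[0,1]$ and $P$ is given by Lemma 4, then $P^2$ lies in the range of the projection, so

$$\|Tg-U_\rho g\|_2\le10\cdot2^{-\ell},\qquad\|Tg-P^2\|_2\le10\cdot2^{-\ell}.$$

The polynomial $(Tg-P^2)^2$ has degree at most $4R$, so it has the same mean at $\widetilde G$ as at $G$. Since $P^2\ge0$, we obtain

$$\mathbb E\max\{0,-Tg(\widetilde G)\}\le10\cdot2^{-\ell}.\tag{9}$$

Apply $T$ to (8), evaluate at $\widetilde G$, and take the expectation over $H$ and $\widetilde G$. We have $\mathbb E\,T\chi(\widetilde G)=\mathbb E\chi$, and $f\notin H$ exactly when $\widetilde G_f\le b$. Using (9) on the right-hand side gives

$$\frac{\mathbb E\chi}2\le\sum_{f\ne e}\mathbb E\big[\mathbf 1_{\widetilde G_f\le b}\,Tu_f(\widetilde G)\big]+10N(m+1)2^{-\ell}.$$

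Each bracket is a sum of functions of at most $2R+1$ coordinates, so we may replace $\widetilde G$ by $G$. Put $Z=\rho G+\tau G'$. Since $u_f(Z)\le\mathbf 1_{Z_f>b+\kappa}$, each expectation in the sum is at most

$$\Pr[G_f\le b,\ Z_f>b+\kappa]+10\cdot2^{-\ell}.$$

The variable $Z_f-G_f$ is centered normal with variance $2-2\rho\le2\tau^2$. The probability above is therefore at most $\exp(-\kappa^2/(4\tau^2))\le2^{-\ell}$. We conclude that

$$\mathbb E\chi\le2\big(11N+10N(m+1)\big)2^{-\ell}\le62m^22^{-\ell}\le\frac1{4N}.\qquad∎$$

**Corollary 1.** *There are absolute constants $C_1,C_2\ge1$ for which the following holds. Let $\alpha,\kappa,\alpha'$ be as in Theorem 2, and let $m\ge n^2$. Suppose that the set $Y$ of a labeled list is $(r,\alpha)$-checked with $r\ge C_1\kappa^{-4}(\log m)^{11}$. Put*

$$\Lambda=\alpha'N-n\log Q-2.$$

*Every formulation of size at most $m$ has at least $\Lambda/(C_2\log n)$ integer variables, and at least $\Lambda$ if it is binary.*

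*Proof.* We may assume that there are $k\le n^2$ integer variables. The sets in Lemma 3 are then $5m$-pieces. By (4) and Theorem 2, at least $2^\Lambda$ of them are needed to cover $Y$. Lemma 3 supplies at most $n^{O(k)}$ of them, and at most $2^k$ in the binary case. ∎

## 5. Hard Request Lists

It remains to choose the long requests and their labels. We use two standard facts. For distinct elements $\zeta$ of a field, any $j$ of the Vandermonde vectors $(1,\zeta,\dots,\zeta^{j-1})$ are linearly independent over that field, and hence over its subfields. Also, linearly independent linear forms over $\mathbb F_q$ take independent uniform values at a uniformly random point.

### 5.1. The Leading Constant

**Theorem 3.** *For every $\varepsilon\in(0,1/2)$ there is a constant $C$ with the following property. Let $n$ be sufficiently large and $n^2\le m\le2^{n^{1/C}}$. There is a request list with $n$ locations and $\log Q\le(\log m)^C$ for which every binary formulation of size at most $m$ has at least $(1/2-\varepsilon)n^2$ binary variables. Every formulation of this list of size at most $m$ has $\Omega(n^2/\log n)$ integer variables.*

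*Proof.* Let $s=\lceil2/\varepsilon\rceil$. Divide the locations into $s$ consecutive segments of nearly equal length, with levels $1,\dots,s$. Let $E$ contain all pairs $(i,j)$ with $j\ge i+2$ that lie in different segments. Then $N\ge(1-1/s)n^2/2-O(n)$. Take

$$q=2,\qquad\Delta=n,\qquad\kappa=1/s,\qquad r=\lceil C_1s^4(\log m)^{11}\rceil.$$

Using Vandermonde vectors over the field of order $2^{\lceil\log N\rceil}$, choose binary vectors $\mu_e$ of length $r\lceil\log N\rceil$, any $r$ of which are linearly independent. Let $\lambda_e$ be the $s$-fold tensor power of $\mu_e$, so that $t=(r\lceil\log N\rceil)^s$.

Choose independent uniform binary vectors $\xi_1,\dots,\xi_s$ of the same length as the $\mu_e$. In (5), put $a_i=\xi_1\otimes\dots\otimes\xi_s$ and $a'_i=0$ for every $i$. Then

$$e\notin H\iff\langle\xi_1,\mu_e\rangle=\dots=\langle\xi_s,\mu_e\rangle=1.$$

By Lemma 1, $Y$ is $(r,1-2^{-s})$-checked. The normal density is less than $1$, so $\alpha'\ge1-2^{-s}-\kappa\ge1-2/s$.

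By (3), $\log Q=O(st\log n)$, which is at most $(\log m)^{13s}$ for large $n$. With $C=26s$, this is at most $\sqrt n$. Hence

$$\Lambda\ge\Big(1-\frac2s\Big)\Big(1-\frac1s\Big)\frac{n^2}2-O(n^{3/2})\ge\Big(\frac12-\frac2s\Big)n^2$$

for large $n$. Now apply Corollary 1. ∎

The choice $m=n^{\log n}$ covers all polynomial sizes at once and gives weights with polylogarithmically many digits. Table 1 compares the resulting counts.

**Table 1.** Worst-case numbers of binary variables

| Formulation | Binary variables |
|---|---|
| Enhanced node-arc (Dong et al.) | $(1+o(1))n^4$ |
| Enhanced triples (Dong et al.) | $(2+o(1))n^2$ |
| First formulation of Theorem 1 | at most $(1/2+o(1))n^2$ |
| Any binary formulation of polynomial size | at least $(1/2-o(1))n^2$ |

### 5.2. Few Weights and Small Capacity

When the capacity is small, the labels are too short for one location to supply enough independence. We instead combine the conservation equations at many locations, using a request graph with no small dense subgraph.

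**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $n$ be sufficiently large, $m\ge n^2$, and $(\log m)^C\le W\le n$. There is a request list with $n$ locations, at most $W$ distinct weights, and capacity $Q\le W^C$ for which every formulation of size at most $m$ has at least $nW^{1-\varepsilon}$ integer variables.*

*Proof.* Let $s=\lceil4/\varepsilon\rceil$ and $\nu=\lfloor W/4\rfloor$. Choose a prime $q$ between $\nu^{1/s}$ and $2\nu^{1/s}$, and put $r=\lfloor q^{1/4}/2\rfloor$. If $C\ge45s$, then $r\ge C_1(\log m)^{11}$ for large $n$.

*The graph.* Keep each edge of $K_{\nu,\nu}$ independently with probability $1/q$. A nonempty subgraph with at most $r$ edges and minimum degree at least $8s$ has some number $h\le2r\le q^{1/4}$ of vertices and at least $4sh$ edges. The probability that such a subgraph exists is at most

$$\sum_{h=1}^{2r}(2\nu)^h\Big(\frac{h^2}q\Big)^{4sh}\le\sum_{h\ge1}(2\nu q^{-2s})^h\le\sum_{h\ge1}(2/\nu)^h=o(1).$$

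By Chebyshev's inequality, the graph has at least $\nu^2/(2q)$ edges with probability $1-o(1)$. Fix a graph with this many edges and no such subgraph.

*The list.* Form $\lfloor n/(2\nu+1)\rfloor$ disjoint blocks of $2\nu+1$ consecutive locations. In each block, place a copy of the graph, directed from the first $\nu$ locations (level 1) to the last $\nu$ (level 2). Its edges are the long requests. We may take $\Delta=\nu$, and $N\ge n\nu/(12q)$.

Color the edge between the $i$th origin and the $j$th destination of a block with $i+j$ modulo $\nu$. Edges that share a location receive different colors. Identify the colors with distinct elements $\zeta\in\mathbb F_{q^s}$. An edge of color $\zeta$ receives the label $(1,\zeta,\dots,\zeta^{8s-1})$, read as a vector of length $t=8s^2$ over $\mathbb F_q$.

By (3), $Q\le1+\nu^2(q\nu)^{t+1}$, which is at most $W^C$ for a suitable $C$. The number of preimages of a load vector is a product over the identical blocks, so we may choose $L^*$ to be the same in every block. There are then at most $\nu$ weights of long requests and at most $2\nu+1$ filler weights, for a total of at most $W$.

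*Independence.* Choose all the vectors in (5) independently and uniformly. Suppose that at most $r$ of the forms $\langle a_i+a'_j,\lambda_{(i,j)}\rangle$ satisfy a linear relation with all coefficients nonzero. At every location that these edges touch, the labels of the incident edges are then linearly dependent. Any $8s$ labels at one location are independent, so the edges form a subgraph of minimum degree greater than $8s$. Its part in any block that it meets contradicts the choice of the graph. By Lemma 1, $Y$ is $(r,1/q)$-checked.

*The count.* Take $\kappa=1$. Since $\ln\Psi(b)\sim-b^2/2$ as $b\to\infty$, we have $\alpha'\ge q^{-2}$ for large $q$. For large $n$, therefore,

$$\Lambda\ge\frac{n\nu}{12q^3}-O(n\log W)\ge\frac{n\nu^{1-3/s}}{100}.$$

Since $\log n\le W^{1/(45s)}$, Corollary 1 gives at least $nW^{1-4/s}\ge nW^{1-\varepsilon}$ integer variables. ∎

With $W=n$, the capacity is polynomial, and $n^{2-\varepsilon}$ integer variables are needed up to size $2^{n^{1/C}}$. By Observation 1, the logarithm of the extension complexity of these lists is only $O(n\log n)$.

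## 6. Conclusions and Directions for Future Work

We studied MIP models of the BPMP that work for all metrics and use distances only in the profit and the route-length limit. At polynomial size, the worst-case number of binary variables is $(1/2+o(1))n^2$, one quarter of the number in the triples formulation. Larger savings are possible when the loads have few distinct weights. In the range of Theorem 4, counting the loads of each weight at each location is optimal up to a factor $O(W^\varepsilon\log n)$.

These are asymptotic statements about model size, and they do not predict solution times on particular instances. They also leave three questions open. For general integer variables, Theorems 1 and 3 differ by a logarithmic factor. For small capacities, we have not determined the best exponent of $Q$. Finally, our proofs do not cover models that need only be correct for points in the plane, or whose other constraints depend on the distances.

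## Appendix A. Proof of Lemma 4

Notation introduced in this appendix is local. Write $f_j$ for the degree-$j$ Hermite component of $f$, so that $U_\rho f=\sum_j\rho^jf_j$. We use two classical results.

* **Hypercontractivity** (Nelson 1973). If $1<a\le b$ and $0\le\rho\le\sqrt{(a-1)/(b-1)}$, then $\|U_\rho f\|_b\le\|f\|_a$.
* **Analyticity** (Stein 1970, Chapter III; see also Weissler 1979). The operators $U_{\exp(-\zeta)}$ form an analytic family of contractions of complex $L^4$ in the sector $|\arg\zeta|<\pi/4$.

Replace $g$ by $\max\{g,2^{-\ell}\}$, which changes $U_\rho g$ by at most $2^{-\ell}$. Put $h=\sqrt{U_\rho g}$, so that $0\le h\le1$. It is enough to find $P$ with

$$\|h-P\|_4\le3\cdot2^{-\ell},\tag{10}$$

because then $\|h^2-P^2\|_2\le\|h-P\|_4\|h+P\|_4\le9\cdot2^{-\ell}$.

### A.1. Approximation on a Small Scale

Put $\delta=(\tau/(40\ell))^2$. For a fixed vector $X$, let $h_X(z)=h(\sqrt{1-\delta}\,X+\sqrt\delta\,z)$. Then $h_X^2=U_\sigma g_X$, where

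$$g_X(z)=g\big(\rho\sqrt{1-\delta}\,X+\sqrt{\rho^2\delta+\tau^2}\,z\big),\qquad\sigma=\frac{\rho\sqrt\delta}{\sqrt{\rho^2\delta+\tau^2}}\le\frac1{40\ell}.$$

Let $\mu=\mathbb Eg_X\in[2^{-\ell},1]$ and $f=g_X/\mu$. Since $\mathbb Ef=1$ and $0\le f\le2^\ell$, we have $\|f\|_{1+1/\ell}\le2$. Two applications of hypercontractivity give

$$\|f_j\|_2\le2\ell^{j/2},\qquad\|f_j\|_{2\ell}\le(2\ell-1)^{j/2}\|f_j\|_2\le2(2\ell)^j.$$

Thus $\|\sigma^jf_j\|_{2\ell}\le2\cdot20^{-j}$. Put $u=U_\sigma f-1$ and $\bar u=\sum_{j=1}^\ell\sigma^jf_j$. Both have $L^{2\ell}$-norm at most $1/8$, and $\|u-\bar u\|_{2\ell}\le20^{-\ell}$.

Let $S(u)=\sum_{j<\ell}\binom{1/2}ju^j$. For every $u\ge-1$,

$$|\sqrt{1+u}-S(u)|\le|u|^\ell.$$

For $|u|\le1$ this follows from $\sum_{j\ge1}|\binom{1/2}j|=1$, and for $u\ge0$ it follows from Taylor's theorem. Hölder's inequality gives, for $1\le j<\ell$,

$$\|u^j-\bar u^j\|_2\le j\,8^{1-j}\|u-\bar u\|_{2\ell}\le20^{-\ell}.$$

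Hence $h_X=\sqrt\mu\sqrt{1+u}$ is within $2\cdot8^{-\ell}$ in $L^2$ of $\sqrt\mu\,S(\bar u)$, a polynomial of degree less than $\ell^2$.

### A.2. Approximation in $L^2$

This step is a Gaussian form of the restriction argument of Linial et al. (1993). Let $A_i$ be the squared norm of the degree-$i$ component of $h_X$, averaged over a standard Gaussian $X$. By Subsection A.1, $\sum_{i\ge\ell^2}A_i\le4\cdot64^{-\ell}$.

If two copies of $z$ have correlation $\beta$, then the corresponding arguments of $h$ have correlation $1-\delta+\delta\beta$. Therefore

$$\sum_i\beta^iA_i=\sum_j(1-\delta+\delta\beta)^j\|h_j\|_2^2.$$

Comparing coefficients gives

$$\sum_{i\ge\ell^2}A_i=\sum_j\|h_j\|_2^2\,\Pr[\operatorname{Bin}(j,\delta)\ge\ell^2].$$

For $j\ge J=\lceil\ell^2/\delta\rceil$, the probability is at least $1/2$. Thus $\|\sum_{j\ge J}h_j\|_2\le3\cdot8^{-\ell}$.

Put $\zeta_0=1/(8J)$ and $V=(I-U_{\exp(-\zeta_0)})^\ell h$. This operator multiplies $h_j$ by a number in $[0,1]$, and by at most $8^{-\ell}$ when $j<J$. So $\|V\|_2\le4\cdot8^{-\ell}$. Since also $\|V\|_\infty\le2^\ell$,

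$$\|V\|_4\le(\|V\|_2\|V\|_\infty)^{1/2}\le2\cdot2^{-\ell}.\tag{11}$$

### A.3. Approximation in $L^4$

We finish with a decay estimate of the kind proved by Meyer (1984) and by Mendel and Naor (2014). Let

$$R=6\ell/\zeta_0^2=384\,\ell J^2=O(\ell^9/\tau^4).$$

By the Hahn–Banach theorem, the $L^4$-distance from $h$ to the polynomials of degree at most $R$ equals $\mathbb E[\varphi h]$ for some $\varphi$ that is orthogonal to those polynomials and has $\|\varphi\|_{4/3}\le1$. Define

$$\Phi(\zeta)=\mathbb E[\varphi\,U_{\exp(-\zeta)}h].$$

This function is analytic and bounded by $1$ in the sector $|\arg\zeta|<\pi/4$. When $\operatorname{Re}\zeta=1$, orthogonality and hypercontractivity give

$$|\Phi(\zeta)|\le\Big\|\sum_{j>R}e^{-j\zeta}h_j\Big\|_4\le(\sqrt3/e)^R\le e^{-R/3}.$$

Apply the maximum principle to $\Phi(\zeta)e^{R\zeta^2/3}$ on the triangle $|\operatorname{Im}\zeta|<\operatorname{Re}\zeta<1$. We have $\operatorname{Re}\zeta^2=0$ on the slanted sides and $\operatorname{Re}\zeta^2\le1$ on the vertical side. The modulus thus has upper limit at most $1$ at every boundary point. It follows that $|\Phi(\zeta)|\le e^{-R\zeta^2/3}$ for real $0<\zeta<1$. In particular, $|\Phi(j\zeta_0)|\le e^{-2\ell}$ for $1\le j\le\ell$.

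Expanding the definition of $V$ and using (11), we obtain

$$\mathbb E[\varphi h]\le\|V\|_4+\sum_{j=1}^\ell\binom\ell j|\Phi(j\zeta_0)|\le2\cdot2^{-\ell}+2^\ell e^{-2\ell}\le3\cdot2^{-\ell}.$$

The polynomials of degree at most $R$ form a finite-dimensional space, so the distance is attained. This proves (10). ∎
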